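\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\tO}{\tilde O}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\A}{\mat A}
\newcommand{\B}{\mat B}
\newcommand{\X}{\mat X}
\newcommand{\Y}{\mat Y}
\newcommand{\M}{\ten M}
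\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}

\title{A Sharp Precision--Rank Threshold for\\ Mixed-Precision CP Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main cost of gradient methods for CP tensor decomposition is the product of an unfolded residual with a Khatri--Rao matrix, and this product can be computed from operands with very few bits. Rounding the Khatri--Rao matrix deterministically biases the gradient, however, and it has not been known which ranks a given precision can support. We answer this question for the local dynamics on random tensors of order $m\ge3$ and side $N\to\infty$. Let $\rho$ be the correlation between a Khatri--Rao entry and its symmetrically quantized value, and let the rank be a fraction $\alpha$ of the generic rank. With unbiased rounding of the residual, the exponential decay rate of mixed-precision stochastic gradient descent near the true factors is $(\rho-\sqrt\alpha)(1-\rho\sqrt\alpha)$. For $\alpha<\rho^2$ the method converges linearly to an exact decomposition. For $\alpha>\rho^2$ it amplifies random perturbations as small as $\exp(-N^c)$ to inverse polynomial size, for every sufficiently small step size. The fraction of the generic rank lost to quantization thus equals the relative mean-square distortion of the quantizer. One bit supports a fraction $(2/\pi)^{m-1}$ for Gaussian factors, and $\frac12\log_2(1/\epsilon)+O(1)$ bits are necessary and sufficient for a fraction $1-\epsilon$.
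\end{abstract}

\noindent\textbf{Key words.} CP decomposition, mixed precision, biased gradients, non-Hermitian random matrices, non-backtracking walks.

\noindent\textbf{MSC codes.} 15A69, 60B20, 65G50, 90C15

\section{Introduction}

The CANDECOMP/PARAFAC (CP) decomposition writes a tensor as a sum of $r$ rank-one terms \cite{KB}. For large data the factors are often fitted by stochastic gradient descent (SGD) \cite{KH,VD}. Most of the work in an iteration goes into multiplying an unfolded residual by a Khatri--Rao matrix. Yang, Shan and Zhang \cite{YSZ} proposed to quantize both operands of this product to short integers, and obtained substantial savings on GPUs and FPGAs. Their experiments suggest that the usable precision depends on the rank: two bits worked at small ranks and failed at larger ones. Their theory leaves this dependence open. It proves generic local strong convexity without a bound on the modulus, assumes that the quantization bias is smaller than the gradient, and concludes linear convergence up to a noise floor.

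The difficulty is the bias. Analyses of quantized SGD commonly use unbiased rounding \cite{DeSa,ZSZ}. Deterministic rounding of the Khatri--Rao matrix repeats nearly the same error at every iteration, and with a fixed number of bits this error is comparable to the matrix itself. The Hessian is then replaced by a nonsymmetric matrix, whose stability does not follow from convexity. The same mechanism can destabilize signed-regressor adaptive filters \cite{Seth} and tomographic iterations with an unmatched backprojector \cite{EH}. The CP Jacobian is known to have the expected rank almost up to the generic tensor rank \cite{AOP,BC}, and there are local convergence theorems for unquantized methods, such as \cite{XH}. These results do not control the nonsymmetric matrix. We know of no earlier result that determines the admissible rank for a deterministic quantizer with a fixed number of bits, even in order of magnitude.

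In this paper we determine it, with the sharp constant, for random $N\times\cdots\times N$ tensors. Write $r=\alpha N^{m-1}/m$, and let $1-\rho^2$ be the relative distortion of the quantizer. Our contributions are the following.
\begin{itemize}
\item We prove that the linearized mixed-precision iteration has the exponential decay rate
\[
\kappa=(\rho-\sqrt\alpha)(1-\rho\sqrt\alpha),
\]
with matching upper and lower bounds (Theorem \ref{thm:linear}).
\item We deduce a threshold at $\alpha=\rho^2$ for the nonlinear stochastic algorithm (Theorem \ref{thm:main} and Corollary \ref{cor:unstable}). Below it, the algorithm converges locally and linearly to an exact decomposition, with no descent assumption and no noise floor. Above it, superpolynomially small perturbations grow exponentially, and reducing the step size does not help.
\item We translate the threshold into bits (Corollary \ref{cor:bits}). One-bit operands already support a constant fraction of the generic rank, which is $4/\pi^2$ for third-order Gaussian tensors. The best $b$-bit quantizer loses a fraction $\Theta(4^{-b})$.
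\end{itemize}

The closest result in random matrix theory is due to Akemann, Byun and Kang \cite{ABK}. They showed that the eigenvalues of a product of two correlated Gaussian matrices fill an ellipse. In our normalization its left endpoint is $\kappa$, and they observed that it reaches the origin at $\alpha=\rho^2$. Our matrices are far from that model: for $\alpha$ bounded below they have order $N^m$ rows and columns, but depend on at most $N^m$ random numbers. Ambainis, Harrow and Hastings \cite{AHH} treated the related Hermitian problem of the largest eigenvalue of a sum of random product states. Our proof uses the trace method \cite{FK} in its non-backtracking form \cite{BBK,FS}, with matrix weights as in \cite{BoC}. The new step is a sharp count of walks that move through $m$ interleaved graphs, one for each mode of the tensor (Proposition \ref{prop:count}).

Our results are local, and they concern symmetric quantizers and a nearly unbiased residual. They do not cover the SignSGD initialization of \cite{YSZ}. Nor do they explain its particular two-bit experiment, which uses a cold start and an asymmetric integer range.

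\section{Preliminary}

\subsection*{Notation}
Bold letters denote vectors and matrices, and bold calligraphic letters denote tensors, which we identify with their vectorizations. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the spectral norm of a matrix, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The conjugate transpose and pseudoinverse of $\mat F$ are $\mat F^H$ and $\mat F^+$, and $[n]=\{1,\dots,n\}$.

The order $m\ge3$, the distribution of the factors, the quantizer and a number $\varepsilon>0$ are fixed. Constants $c,C>0$ depend only on them. We let $N\to\infty$, and ``with high probability'' means with probability $1-o(1)$, uniformly in the rank. Throughout, $L$ is an integer with
\[
\log^2N\le L\le N^{c_0}.
\]
We write $a\lesssim b$ if $a\le L^Cb$, and $\tO(b)$ for a quantity of norm $\lesssim b$. The constant $c_0>0$ is chosen last, so that the finitely many powers $L^C$ that occur are at most $N^{1/20}$. For $L=\lceil\log^2N\rceil$ these symbols hide polylogarithmic factors.

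\subsection{Random Tensors}
Let $\xi$ be a symmetric sub-Gaussian random variable with variance one and bounded density. Let $\mat U_1^*,\dots,\mat U_m^*\in\re^{N\times r}$ have independent entries distributed as $\xi$. The tensor to be decomposed is
\[
\ten A=[\![\mat U_1^*,\dots,\mat U_m^*]\!]=\sum_{i=1}^r\mat u_{1i}^*\circ\cdots\circ\mat u_{mi}^*,
\]
where $\mat u_{\ell i}$ denotes the $i$th column of $\mat U_\ell$. We assume
\[
\alpha:=mr/N^{m-1}\le1 .
\]
The generic complex rank in this format is $(1+o(1))N^{m-1}/m$ \cite{BC}, so $\alpha$ is asymptotically the ratio of $r$ to the generic rank.

We collect the factors in a vector $\bT=(\bt_1,\dots,\bt_r)$, with components $\bt_i=(\mat u_{1i},\dots,\mat u_{mi})\in\re^{mN}$. The normalized rank-one terms and the residual are
\[
\ten T(\bt_i)=N^{-(m-1)/2}\,\mat u_{1i}\circ\cdots\circ\mat u_{mi},\qquad
\M(\bT)=\sum_{i=1}^r\big(\ten T(\bt_i)-\ten T(\bt_i^*)\big).
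\]
We call $\bT$ a \emph{rescaling} of $\bT^*$ if $\ten T(\bt_i)=\ten T(\bt_i^*)$ for all $i$. A \emph{cell} is an index $x=(x(1),\dots,x(m))\in[N]^m$. The Khatri--Rao matrices are $\mat V_\ell=\odot_{k\ne\ell}\mat U_k$. At $\bT^*$ their entries are
\[
v_{\ell i}(x)=\prod_{k\neq\ell}\mat u^*_{ki}(x(k)).
\]
Each is distributed as a product $V$ of $m-1$ independent copies of $\xi$.

\subsection{Precision Representations}
A \emph{quantizer} is an odd, piecewise constant function $q:\re\to\re$ with finitely many jumps and $\bE[Vq(V)]>0$. It acts entrywise on matrices. Examples are the sign function and rounding to nearest in any symmetric fixed-point or floating-point format, with a fixed scale and clipping. It has $b$ bits if $q(V)$ takes at most $2^b$ values almost surely.

A constant multiple of $q$ can be absorbed in the step size, so we normalize $\bE q(V)^2=1$ and define
\begin{equation}\label{eq:kappa}
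\rho:=\bE[Vq(V)],\qquad
\kappa:=(\rho-\sqrt\alpha)(1-\rho\sqrt\alpha)=\rho(1+\alpha)-\sqrt\alpha(1+\rho^2).
\end{equation}
Since $V$ has a density, $0<\rho<1$. The \emph{relative distortion} of $q$ is $\min_{a\in\re}\bE(V-aq(V))^2=1-\rho^2$.

\section{The Algorithm}

\subsection{Mixed-Precision CP Iteration}
The gradient of $\frac12\|\M\|^2$ with respect to $\mat U_\ell$ is $N^{-(m-1)/2}\mat M_{[\ell]}\mat V_\ell$, where $\mat M_{[\ell]}$ is the mode-$\ell$ unfolding. Following \cite{YSZ}, Algorithm \ref{alg} replaces both operands by low-precision versions.

\begin{algorithm}[ht]
\caption{Mixed-precision SGD with a quantized Khatri--Rao operand}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: tensor $\ten A$, initial factors $\bT^0$, quantizer $q$, step size $\eta>0$.
\FOR{$s=0,1,2,\dots$}
\STATE Draw a low-precision estimate $\widehat{\M}{}^s$ of $\M^s=\M(\bT^s)$.
\STATE $\mat U_\ell^{s+1}=\mat U_\ell^s-\eta N^{-(m-1)/2}\,\widehat{\mat M}^s_{[\ell]}\,q(\mat V_\ell^s)$ for all $\ell\in[m]$.
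\ENDFOR
\end{algorithmic}
\end{algorithm}

We treat the higher-precision operations as exact. Unlike \cite{YSZ}, we keep the scale of $q$ fixed and update all rows of the factors. The scaling ambiguity is handled in the analysis.

\subsection{Block Stochastic Residual}\label{sec:block}
Let $\bE_s$ denote expectation conditional on everything that precedes the drawing of $\widehat{\M}{}^s$.

\begin{assumption}\label{ass}
There are $\beta\in[0,1]$ and $\nu\ge1$ such that, for every $s$,
\[
\|\bE_s\widehat{\M}{}^s-\M^s\|\le\beta\|\M^s\|,\qquad
\bE_s\|\widehat{\M}{}^s\|^2\le\nu\|\M^s\|^2,\qquad
\|\widehat{\M}{}^s\|\le\nu\|\M^s\|.
\]
\end{assumption}

This can be arranged with $\beta=0$ at any number of bits. Sample a uniformly random block $\mathcal I_1\times\cdots\times\mathcal I_m$ with $n$ cells, as in \cite{VD,YSZ}, and divide it into groups of at most $n'$ cells. In each group, round the residual stochastically to a grid whose extreme levels are plus and minus the largest magnitude in the group. Two levels suffice. Multiply by $N^m/n$ and put zeros outside the block. The rounding is unbiased and increases the squared norm by a factor of at most $n'$, so we may take $\nu=n'N^m/n$.

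\section{Convergence Analysis}

We first describe the linearization at $\bT^*$ and state its exact rate. We then transfer this rate to Algorithm \ref{alg}.

\subsection{The Linearized Iteration}
Define matrices $\X_i,\Y_i\in\re^{N^m\times mN}$ by
\[
\X_i(x,(\ell,a))=\frac{1_{x(\ell)=a}\,v_{\ell i}(x)}{N^{(m-1)/2}},\qquad
\Y_i(x,(\ell,a))=\frac{1_{x(\ell)=a}\,q(v_{\ell i}(x))}{N^{(m-1)/2}},
\]
and let $\X=[\X_1,\dots,\X_r]$ and $\Y=[\Y_1,\dots,\Y_r]$. Then $\X$ is the Jacobian of $\M$ at $\bT^*$. If $\Y(\bT)$ is formed like $\Y$ from the factors $\bT$, the update is $\bT^{s+1}=\bT^s-\eta\Y(\bT^s)^T\widehat{\M}{}^s$. We work in the ball
\[
\mathcal N=\{\bT:\|\bT-\bT^*\|\le N^{3/2-m}\}.
\]

\begin{lemma}\label{lem:basic}
With high probability the following hold.
\begin{enumerate}
\item[(i)] For all $\ell,i$, we have $\|\mat u^*_{\ell i}\|_\infty\le L$, $\|\mat u^*_{\ell i}\|^2/N=1+\tO(N^{-1/2})$, and
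\[
\rho_{\ell i}:=N^{-m}\sum_xv_{\ell i}(x)q(v_{\ell i}(x))=\rho+\tO(N^{-1/2}).
\]
\item[(ii)] Every diagonal entry of $\X\Y^T$ is $\alpha\rho+\tO(N^{-1/2})$.
\item[(iii)] $\|\X\|,\|\Y\|\lesssim1$.
\item[(iv)] $\|\Y(\bT)-\Y\|\lesssim N^{-1/4}$ for all $\bT\in\mathcal N$.
\end{enumerate}
\end{lemma}

\begin{proof}
A sum of $n$ independent centered variables, whose $p$th moment norms are at most $(Cp)^C$, is $\tO(\sqrt n)$ with probability at least $1-e^{-L}$. This follows from the Marcinkiewicz--Zygmund inequality with $p=L$ and Markov's inequality. Since $L\ge\log^2N$, we may take union bounds over polynomially many such events. Each column of $\mat V_\ell^*$ splits into $N^{m-2}$ \emph{diagonals}, the cosets of the subgroup of $\mathbb Z_N^{m-1}$ generated by $(1,\dots,1)$. The $N$ entries on one diagonal are independent. This gives (i), and independence over $i$ gives (ii).

Up to permutations, the columns of $\Y$ in mode $\ell$ form $N^{-(m-1)/2}\mat I_N\otimes q(\mat V_\ell^*)$, and similarly for $\X$. The columns of $q(\mat V^*_\ell)$ are independent and, by sign symmetry, have second-moment matrix $\mat I$. The same holds for $\mat V_\ell^*$. Replace a column by zero if it involves a factor entry of magnitude above $L$; by (i), with high probability nothing changes. The matrix Chernoff bound \cite{Tropp} says that a sum of independent positive semidefinite $n\times n$ matrices of norm at most $K$, whose mean has norm at most one, exceeds $t\ge1$ in norm with probability at most $n(e/t)^{t/K}$. Applying it to the normalized outer products of the columns, with $K\lesssim1$, gives (iii).

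On $\mathcal N$ each entry of $\mat V_\ell$ moves by at most $h=L^CN^{3/2-m}$. Let $\mat P$ be the zero--one matrix that marks the entries of $\mat V^*_\ell$ within $h$ of a jump of $q$. Then $\|q(\mat V_\ell)-q(\mat V_\ell^*)\|\le C\|\mat P\|$. Write $V=\xi V'$ and take $\gamma=1/\log N$. Since $\xi$ has bounded density, for every $a\in\re$,
\[
\bP(|V-a|\le h)\le\bE\min(1,Ch/|V'|)\le(Ch)^{1-\gamma}\big(\bE|\xi|^{\gamma-1}\big)^{m-2}\lesssim h .
\]
A sum of independent indicators with mean $\mu$ is at most $2\mu+L$ with probability at least $1-e^{-L}$. Applying this to rows and diagonals shows that the row sums of $\mat P$ are $\lesssim N^{1/2}$ and its column sums are $\lesssim N^{m-2}$. Hence $\|\mat P\|^2\lesssim N^{m-3/2}$, which gives (iv).
\end{proof}

Fix a component $i$ satisfying (i). Let $\mat e_\ell\in\re^{mN}$ contain $\mat u^*_{\ell i}$ in mode $\ell$ and zeros elsewhere. Direct multiplication gives
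\[
\X_i^T\X_i=\mat I+N^{-1}\sum_{\ell\ne\ell'}\mat e_\ell\mat e_{\ell'}^T+o(1),\qquad \X_i\mat e_\ell=\ten T(\bt_i^*).
\]
Thus $\ker\X_i$ is spanned by the scaling directions $\mat e_\ell-\mat e_{\ell'}$, and the nonzero singular values of $\X_i$ lie in $[\frac12,2\sqrt m]$. Let $\bPi_i$ be the orthogonal projection onto $(\ker\X_i)^\perp$, let $\bPi=\diag(\bPi_i)$, and let $E$ be its range. The linearization modulo scaling is
\[
\A=\bPi\Y^T\X:E\to E .
\]
To measure the error modulo scaling, define $\bd(\bT)\in E$ by $\bd(\bT)_i=\X_i^+(\ten T(\bt_i)-\ten T(\bt_i^*))$.

\begin{lemma}\label{lem:coord}
Assume Lemma \ref{lem:basic}(i). For $\bT\in\mathcal N$ and $\|\mat h\|\le1$, the derivative $D\bd(\bT)$ is $\bPi+O(1/N)$, and
\[
\bd(\bT+\mat h)=\bd(\bT)+D\bd(\bT)\mat h+O(\|\mat h\|^2),\qquad
\M(\bT)=\X\bd(\bT)+O(\|\bd(\bT)\|^2).
\]
If $\bd(\bT)=\mat0$, then $\bT$ is a rescaling of $\bT^*$.
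\end{lemma}

\begin{proof}
The second derivative of $\ten T$ is $O(1)$ within distance two of $\bt_i^*$, and $D\bd(\bT^*)=\bPi$. This gives the first two claims.

Rescale the vectors of $\bt_i$ by factors $1+O(\|\bt_i-\bt_i^*\|/\sqrt N)$ with product one, so that $\mat u_{\ell i}-\mat u^*_{\ell i}\perp\mat u^*_{\ell i}$ for $\ell\ge2$. Let $\mat w=o(1)$ be the resulting difference from $\bt_i^*$. The $m$ summands of $\X_i\mat w$ are orthogonal, so $\|\X_i\mat w\|\ge\|\mat w\|/2$. Both $\ten T(\bt_i)-\ten T(\bt_i^*)$ and its projection $\X_i\bd(\bT)_i$ equal $\X_i\mat w+O(\|\mat w\|^2)$. Hence $\|\mat w\|\le C\|\bd(\bT)_i\|$ and
\[
\ten T(\bt_i)-\ten T(\bt_i^*)=\X_i\bd(\bT)_i+O(\|\bd(\bT)_i\|^2).
\]
The remaining claims follow.
\end{proof}

The next theorem is the main technical result.

\begin{theorem}\label{thm:linear}
With high probability,
\begin{equation}\label{eq:upper}
\|e^{-t\A}\|\lesssim e^{-(\kappa-1/L)t}\qquad\text{for all }t\ge0 .
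\end{equation}
If $\alpha\ge\varepsilon$, then with high probability also
\begin{equation}\label{eq:lower}
\|\X e^{-t\A}\bPi\|_{\rm F}\gtrsim N^{m/2}e^{-\kappa t}\qquad\text{for all }0\le t\le L.
\end{equation}
\end{theorem}

Appendix \ref{app} contains its proof.

\subsection{Convergence and Instability of Algorithm \ref{alg}}

\begin{theorem}\label{thm:main}
There is a constant $C_1$ such that, with high probability, $\bT^*$ has the following properties. Suppose that Assumption \ref{ass} holds with $\beta\le L^{-C_1}$, and let $0<\eta\le L^{-C_1}/\nu$.
\begin{enumerate}
\item[(a)] Let $\alpha\le\rho^2-\varepsilon$, and let $\bT^0$ be any point with $\sigma:=\|\bT^0-\bT^*\|\le N^{1-m}$. With probability at least $1-C_1/L$ over the run, $\bT^s$ converges to a rescaling of $\bT^*$, and
\[
\|\M^s\|\le L^{C_1}\sigma\,e^{-(\kappa-3/L)\eta s}\qquad\text{for all }s\ge0 .
\]
\item[(b)] Let $\alpha\ge\varepsilon$, and let $\bT^0$ be uniform on the sphere of radius $\sigma$ about $\bT^*$. Fix $s$ with $\eta s\le L$ and $\sigma\max(1,e^{-\kappa\eta s})\le N^{1-m}$. With probability at least $1-C_1/L$ over $\bT^0$ and the run,
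\[
L^{-C_1}\sigma\,e^{-\kappa\eta s}\le\|\M^s\|\le L^{C_1}\sigma\,e^{-\kappa\eta s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\bT^*$ satisfying Lemma \ref{lem:basic} and Theorem \ref{thm:linear}. Let $\tau=\beta+\sqrt{\eta\nu}+N^{-1/4}$. The constants implicit below do not depend on $C_1$. By choosing $C_1$ large and then $c_0$ small, we can therefore make $\tau$ smaller than any required fixed negative power of $L$.

Let $s_*$ be the first time that $\bT^s\notin\mathcal N$. Put
\[
\bd_s=\bd(\bT^s),\qquad \mat h_s=\bT^{s+1}-\bT^s,\qquad \bz_s=\bd_{s+1}-e^{-\eta\A}\bd_s .
\]
For $s<s_*$, Assumption \ref{ass} and the two lemmas give $\|\mat h_s\|\le1$ and
\begin{equation}\label{eq:h}
\bE_s\mat h_s=-\eta\Y^T\X\bd_s+\tO(\eta\tau\|\bd_s\|),\qquad
\bE_s\|\mat h_s\|^2\lesssim\eta\tau^2\|\bd_s\|^2 .
\end{equation}
Since $e^{-\eta\A}=\mat I-\eta\A+\tO(\eta^2)$, Lemma \ref{lem:coord} yields
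\begin{equation}\label{eq:zeta}
\|\bE_s\bz_s\|\lesssim\eta\tau\|\bd_s\|,\qquad \bE_s\|\bz_s\|^2\lesssim\eta\tau^2\|\bd_s\|^2 .
\end{equation}

Define a Hilbert norm on $E$ by
\[
\|\mat w\|_*^2=\int_0^\infty e^{2(\kappa-2/L)t}\|e^{-t\A}\mat w\|^2\,dt .
\]
By \eqref{eq:upper} and $\|\A\|\lesssim1$, we have $\|\mat w\|\lesssim\|\mat w\|_*\lesssim\|\mat w\|$. Also $\|e^{-\eta\A}\mat w\|_*\le e^{-(\kappa-2/L)\eta}\|\mat w\|_*$. Let $\kappa'=\kappa-3/L$. Expanding the square and using \eqref{eq:zeta}, we get for $s<s_*$
\[
\bE_s\|\bd_{s+1}\|_*^2\le\big(e^{-2(\kappa-2/L)\eta}+\tO(\eta\tau)\big)\|\bd_s\|_*^2\le e^{-2\kappa'\eta}\|\bd_s\|_*^2 .
\]
Thus $1_{s\le s_*}e^{2\kappa'\eta s}\|\bd_s\|_*^2$ is a nonnegative supermartingale. In particular,
\begin{equation}\label{eq:ms}
\bE\,1_{s\le s_*}\|\bd_s\|^2\lesssim\sigma^2e^{-2\kappa'\eta s}.
\end{equation}
By the maximal inequality, with probability at least $1-1/L$ we have $\|\M^s\|\lesssim\sigma e^{-\kappa'\eta s}$ for all $s<s_*$.

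Next split the stopped sum of the $\mat h_j$ into its conditional means and a martingale. By \eqref{eq:h}, \eqref{eq:ms} and Doob's inequality,
\[
\bE\sup_{j\le\min(s,s_*)}\|\bT^j-\bT^*\|\lesssim
\sigma\Big(1+\sum_{j<s}\eta e^{-\kappa'\eta j}+\Big(\sum_{j<s}\eta e^{-2\kappa'\eta j}\Big)^{1/2}\Big).
\]
In (a) we have $\kappa'\ge c$, and the right side is $\lesssim N^{1-m}$ with $s=\infty$. In (b) the same bound holds for the given $s$. The probability of leaving $\mathcal N$ in the relevant time interval is therefore $\tO(N^{-1/2})$. This proves both upper bounds. In (a), the series of conditional means converges absolutely and the martingale has bounded second moments. So $\bT^s$ converges almost surely on $\{s_*=\infty\}$, and the limit has $\bd=\mat0$. This completes (a).

For the lower bound in (b), let $\mat F=\X e^{-\eta s\A}\bPi$. On $\{s<s_*\}$,
\[
\bd_s=e^{-\eta s\A}\bd_0+\sum_{j<s}e^{-\eta(s-1-j)\A}\,1_{j<s_*}\bz_j .
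\]
Split this sum into conditional means and martingale differences. By \eqref{eq:upper}, \eqref{eq:zeta}, \eqref{eq:ms} and $\eta s\le L$, its expected norm is $\lesssim\tau\sigma e^{-\kappa\eta s}$. Together with Lemma \ref{lem:coord}, this gives
\begin{equation}\label{eq:track}
\bE\,1_{s<s_*}\|\M^s-\mat F(\bT^0-\bT^*)\|\lesssim\tau\sigma e^{-\kappa\eta s}.
\end{equation}
Write $\bT^0-\bT^*=\sigma\mat g/\|\mat g\|$, where $\mat g$ is standard Gaussian in dimension $mNr\le N^m$. For $t>0$ we have $\bE e^{-t\|\mat F\mat g\|^2}\le(1+2t\|\mat F\|_{\rm F}^2)^{-1/2}$. Hence $\bP(\|\mat F\mat g\|\le\|\mat F\|_{\rm F}/L)\le2/L$. Also $\bP(\|\mat g\|^2\ge LN^m)\le1/L$. Outside these events, \eqref{eq:lower} gives $\|\mat F(\bT^0-\bT^*)\|\gtrsim\sigma e^{-\kappa\eta s}$. Markov's inequality in \eqref{eq:track} and the choice of $\tau$ finish the proof.
\end{proof}

Part (b) shows that the rate in (a) is sharp. When $\kappa<0$, it gives the converse.

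\begin{corollary}\label{cor:unstable}
In the setting of Theorem \ref{thm:main}, let $\alpha\ge\rho^2+\varepsilon$. Start uniformly on a sphere about $\bT^*$ of any radius $\sigma\in[e^{-|\kappa|L}N^{1-m},N^{1-m}]$. With probability at least $1-C_1/L$, the residual norm reaches $L^{-C_1-1}N^{1-m}$ within $L/\eta$ iterations.
\end{corollary}

\begin{proof}
Here $-1\le\kappa\le-c$. Apply (b) with the largest $s$ such that $\sigma e^{|\kappa|\eta s}\le N^{1-m}$.
\end{proof}

For $L=\lceil\log^2N\rceil$ the smallest admissible $\sigma$ is below every power of $1/N$. For $L=\lfloor N^{c_0}\rfloor$ it is below $\exp(-N^c)$. This is the sense in which the solution is unstable above the threshold. We do not prove that $\A$ has an eigenvalue in the left half-plane, and we make no claim about still smaller perturbations.

\subsubsection*{Complexity Analysis}
Take $L=\lceil\log^2N\rceil$, the estimator of Section \ref{sec:block}, and the largest step size allowed. Below the threshold, the residual reaches $\epsilon\sigma$, for $\epsilon\le1/2$, after $\nu\log(1/\epsilon)\log^{O(1)}N$ iterations. Each iteration reads $n$ entries. With bounded group size $n'$, this amounts to $\log(1/\epsilon)\log^{O(1)}N$ passes over the tensor. The precision of the two operands depends on neither $N$ nor $\epsilon$.

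\section{Thresholds for Low-Bit Formats}

Let $\alpha_b$ be the supremum of the threshold $\rho^2$ over $b$-bit quantizers, and let $f$ be the density of $V$.

\begin{corollary}\label{cor:bits}
We have $\alpha_1=(\bE|\xi|)^{2(m-1)}$, attained by the sign function. As $b\to\infty$,
\[
1-\alpha_b=\frac{1+o(1)}{12}\Big(\int f^{1/3}\Big)^3\,4^{-b}.
\]
Hence a threshold of at least $1-\epsilon$ requires, and is achieved with, $\frac12\log_2(1/\epsilon)+O(1)$ bits.
\end{corollary}

\begin{proof}
A normalized one-bit quantizer has $|q(V)|=1$, so $\rho\le\bE|V|$, with equality for the sign. For large $b$ we use Zador's theorem \cite[Theorem 6.2]{GL}. For a real random variable with density $f$ and finite third moment, it says that the least mean-square error of an $n$-valued approximation is $(1+o(1))(\int f^{1/3})^3/(12n^2)$. Applied to $V$ with $n=2^b$, it gives the lower bound on $1-\alpha_b$. For the upper bound, apply it to $|V|$ with $n=2^{b-1}$ and extend the nearest-level quantizer to an odd function. The two constants agree.
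\end{proof}

Table \ref{tab} evaluates the one-bit threshold for two distributions.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Factors & $\alpha_1$ & $m=3$ & $m=4$ & $m=5$\\ \hline
Gaussian & $(2/\pi)^{m-1}$ & 0.405 & 0.258 & 0.164\\ \hline
Uniform & $(3/4)^{m-1}$ & 0.563 & 0.422 & 0.316\\ \hline
\end{tabular}
\caption{Fraction of the generic rank supported by one-bit operands.}\label{tab}
\end{table}

\section{Conclusion}
We have determined the ranks at which mixed-precision CP decomposition of a large random tensor is locally stable. Deterministic quantization of the Khatri--Rao operand removes a fraction of the generic rank equal to its relative distortion. At the remaining ranks it causes no loss of final accuracy. Maximizing the admissible rank therefore reduces to classical scalar quantization of a single Khatri--Rao entry. The effects of asymmetric integer ranges, coarse deterministic rounding of the residual, and initialization far from the solution remain open.

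\appendix
\section{Proof of Theorem \ref{thm:linear}}\label{app}

We construct a non-backtracking operator, estimate its powers by counting walks, and use it to approximate the resolvent of $\A$. All spaces are complexified.

\subsection{The Non-Backtracking Operator}
Call component $i$ \emph{typical} if it satisfies Lemma \ref{lem:basic}(i). This depends only on the absolute values of the entries of $\bt_i^*$. For a typical component,
\[
\Y_i^T\X_i=\diag(\rho_{1i}\mat I_N,\dots,\rho_{mi}\mat I_N)+\sum_\ell\mat e_\ell\bpsi_\ell^T .
\]
Here $\bpsi_\ell$ vanishes in mode $\ell$. For $\ell'\ne\ell$ its entries are
\[
\bpsi_\ell(\ell',a)=N^{1-m}\sum q\big(\mat u^*_{\ell'i}(a)\,w\big)\,w,\qquad w=\prod_{k\ne\ell,\ell'}\mat u^*_{ki}(x(k)),
\]
where the sum is over the $m-2$ indices in $w$. Thus $\|\bpsi_\ell\|_\infty\lesssim1/N$ and $\bpsi_\ell^T\mat e_{\ell'}=\rho_{\ell i}$.

The vector $\mat e=\bPi_i\mat e_\ell$ does not depend on $\ell$. It equals $\sum_\ell\mu_\ell\mat e_\ell$, where $\mu_\ell\propto\|\mat e_\ell\|^{-2}$ and $\sum\mu_\ell=1$. Let $\bpsi=\bPi_i\sum_\ell\bpsi_\ell$. The entries of $\mat I-\bPi_i$ are $\tO(1/N)$, so $\|\bpsi\|_\infty\lesssim1/N$. Moreover,
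\[
\bpsi^T\mat e=\sum_\ell\rho_{\ell i}(1-\mu_\ell)=(m-1)\rho+o(1).
\]
On the range of $\bPi_i$ we have
\begin{equation}\label{eq:S}
\bPi_i\Y_i^T\X_i=\mat S_i+\tO(N^{-1/2}),\qquad \mat S_i:=\rho\mat I+\mat e\bpsi^T .
\end{equation}

Consider the parameter set
\[
\Lambda=\{\lambda\in\mathbb C:\ \sqrt\alpha+1/L\le|\lambda|\le N,\ \text{and either }\Real\lambda\le0\text{ or }|\lambda|\ge2m\}.
\]
For $\lambda\in\Lambda$ we have $|\lambda-\bpsi^T\mat e|\ge\rho$. Define
\begin{gather*}
\mat G_i=(\lambda+\rho-\mat S_i)^{-1}=\frac1\lambda\Big(\mat I+\frac{\mat e\bpsi^T}{\lambda-\bpsi^T\mat e}\Big),\\
\mat K_i=\lambda\X_i\mat G_i\bPi_i\Y_i^T=\X_i\Y_i^T+\frac{(\X_i\mat e)(\Y_i\bpsi)^T}{\lambda-\bpsi^T\mat e}.
\end{gather*}
Then $\|\mat G_i\|\lesssim1$. For an atypical component put $\mat K_i=\X_i\Y_i^T$. Let $\mat H_i$ be $\mat K_i$ with its diagonal set to zero. These matrices are independent. The entries of $\X_i\mat e$ and $\Y_i\bpsi$ are $\tO(N^{-(m-1)/2})$ and $\tO(N^{-(m+1)/2})$. Hence, for cells $x\ne y$,
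\begin{equation}\label{eq:H}
\mat H_i(x,y)=N^{-m}k_i(x,y)+N^{1-m}\sum_{\ell=1}^m1_{x(\ell)=y(\ell)}\,v_{\ell i}(x)\,q(v_{\ell i}(y)),
\end{equation}
where $|k_i(x,y)|\lesssim1$ deterministically. We number these terms $0,1,\dots,m$.

Changing the sign of $\mat u^*_{\ell i}(a)$ multiplies $\X_i$ and $\Y_i$ by $-1$ in the rows with $x(\ell)=a$ and in column $(\ell,a)$. It also changes the sign of entry $(\ell,a)$ of $\mat e$ and $\bpsi$. So it multiplies each term in \eqref{eq:H} by
\begin{equation}\label{eq:sign}
(-1)^{1_{x(\ell)=a}+1_{y(\ell)=a}}.
\end{equation}

Define $\B=\B(\lambda)$ on $(\mathbb C^{N^m})^{r+1}$ by $\B(\mat g_0,\dots,\mat g_r)=(\mat g'_0,\dots,\mat g'_r)$, where
\[
\mat g_i'=\mat H_i(\mat g_0-\mat g_i)\quad(i\in[r]),\qquad \mat g_0'=\sum_{i=1}^r\mat g_i' .
\]
By induction, for $k\ge1$ and $i\in[r]$, the $i$th block of $\B^k\mat g$ is
\begin{equation}\label{eq:Bk}
\sum_{i=i_1\ne i_2\ne\cdots\ne i_k}\mat H_{i_1}\cdots\mat H_{i_k}(\mat g_0-\mat g_{i_k}),
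\end{equation}
where only consecutive indices must differ. The zeroth block is the sum of the others. In particular, the $(0,0)$ block of $\B^k$ is
\[
\mat W_k(\lambda)=\sum_{i_1\ne i_2\ne\cdots\ne i_k}\mat H_{i_1}\cdots\mat H_{i_k},\qquad \mat W_0=\mat I.
\]

\subsection{Counting Walks}
Fix a partition of $[n]$ into $p$ intervals, called \emph{segments}. A \emph{walk} consists of cells $x_0,\dots,x_n=x_0$ and, for each step $t\in[n]$, a \emph{color} $i_t\in[r]$ and a \emph{mode} $\ell_t\in\{0,\dots,m\}$. We require $x_{t-1}\ne x_t$, and $x_{t-1}(\ell_t)=x_t(\ell_t)$ if $\ell_t\ne0$. Consecutive steps in one segment must have different colors. The \emph{shape} of a walk is its class under relabeling of the colors and, separately for each $\ell$, of the values of the $\ell$th coordinate.

We say that $\ell\in[m]$ \emph{sees} step $t$ if $\ell\ne\ell_t$. Since $m\ge3$,
\begin{equation}\label{eq:common}
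\text{any two steps are seen by a common $\ell$.}
\end{equation}
The $\ell$th \emph{projection} is the closed walk, alternating between coordinate values and colors, that moves $x_{t-1}(\ell)\to i_t\to x_t(\ell)$ at each step seen by $\ell$. Let $\Gamma_\ell$ be the simple bipartite graph it traces; if no step is seen, this is a single vertex. The \emph{multiplicity} of an edge is its number of traversals. A walk is \emph{even} if all multiplicities in all projections are even. In an even walk each color that occurs has at least two steps, because $x_{t-1}\ne x_t$.

Consider an even walk. If $\ell$ sees $n_\ell$ steps and $\Gamma_\ell$ has $|\Gamma_\ell|$ vertices, set
\begin{equation}\label{eq:defect}
d_\ell=n_\ell+1-|\Gamma_\ell|=(\text{cycle rank of }\Gamma_\ell)+\tfrac12\sum_{\rm edges}(\text{multiplicity}-2)\ge0 .
\end{equation}
In particular, any $j$ edges have total multiplicity at most $2j+2d_\ell$. A color is \emph{pure} if all its steps have the same nonzero mode, and \emph{impure} otherwise. Pure colors occur in $m-1$ of the graphs and impure colors in all $m$. Let $d_0$ be the number of impure colors, and call $d=d_0+\dots+d_m$ the \emph{defect}. A step \emph{stalls} in $\ell$ if $\ell$ sees it and $x_{t-1}(\ell)=x_t(\ell)$. A color is \emph{regular} if it is pure and has exactly two steps, neither of which stalls in any $\ell$.

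\begin{proposition}\label{prop:count}
Consider even walks with the given segments and defect $d$. Put $\Delta=d+p$.
\begin{enumerate}
\item[(i)] All but $O(\Delta)$ steps have regular colors.
\item[(ii)] There are at most $m^\chi n^{O(\Delta)}$ shapes with $\chi$ colors.
\item[(iii)] If $d=0$, no step stalls and no color repeats within a segment.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: there are few stalls.} Suppose that $j$ steps stall in $\ell$. Deleting them from the $\ell$th projection leaves a closed walk with even multiplicities and the same coordinate vertices. At most $j/2+d_0$ color vertices disappear, since a pure color has at least two steps. Applying \eqref{eq:defect} to the remaining walk gives $d_\ell-j+j/2+d_0\ge0$. Hence $j\le2d$.

\emph{Step 2: there are few impure steps.} Take a spanning tree of $\Gamma_\ell$ and remove at most $d_0$ edges, so that each component of the resulting forest $F_\ell$ has at most one impure color. Mark a step if, for some $\ell$, it stalls, uses an edge outside $F_\ell$, or uses an edge of multiplicity greater than two. By Step 1 and \eqref{eq:defect}, $O(d)$ steps are marked. A \emph{run} is a maximal interval of unmarked steps within a segment. There are $O(\Delta)$ runs. Each run projects into one component of each $F_\ell$, so by \eqref{eq:common} it contains at most one impure color.

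We claim that no two steps of a run agree in both color and mode. Otherwise take a closest such pair $t<t'$, with color $i$. Let $t<s<t'$ and $i_s\ne i$, and choose $\ell$ that sees $t,s,t'$. Between the visits to $i$ at $t$ and $t'$, the projection is a closed walk in a forest, so it uses every edge an even number of times. Step $s$ does not stall, so its color occurs again between $t$ and $t'$. By minimality that occurrence has another mode, and $i_s$ is impure.

This applies to $s=t+1$. So $i_{t+1}$ is the impure color of the run, and it occurs at least twice between $t$ and $t'$. Then $i$ is pure, and by minimality it does not occur strictly between $t$ and $t'$. All intermediate steps therefore have color $i_{t+1}$. Two of them are consecutive, which is a contradiction.

Each run thus has at most $m+1$ impure steps, and there are $O(\Delta)$ in total. If $d=0$, nothing is marked and all colors are pure, which proves (iii).

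\emph{Step 3: each projection has a short description.} Mark the impure steps as well. There are $O(\Delta)$ marks, and the colors within each new run are distinct. A \emph{reversal} of a projection is a pair of successive traversals of the same edge. A reversal at a color vertex is a stall. A reversal at a coordinate vertex comes from two steps of equal color that are consecutive among those seen by $\ell$. These steps do not lie in one run, so the closed interval between them contains a mark or a segment boundary. Hence there are $O(\Delta)$ reversals.

Call a vertex \emph{special} if it is the starting vertex, is the site of a reversal, or has degree other than two. Every leaf is of one of the first two kinds, and $\sum(\deg-2)\le2d_\ell$. The special vertices therefore have total degree $O(\Delta)$. They divide $\Gamma_\ell$ into $O(\Delta)$ chains with nonspecial interiors. Once the projection enters a chain it traverses all of it, and by \eqref{eq:defect} there are $O(\Delta)$ such traversals. For each traversal, list the number of its chain, its direction, its length and the number of its final vertex. This determines the projection up to relabeling, so there are $n^{O(\Delta)}$ possibilities.

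Only $O(\Delta)$ steps visit special vertices. Consider an unmarked step that visits none. In a graph that sees it, its color has degree two and both incident edges have multiplicity two. The color is pure, so it has exactly two steps. Discarding the $O(d)$ cases in which the other step stalls proves (i).

\emph{Step 4: interleaving the projections.} Record the $m$ projections up to relabeling, the positions and modes of the impure steps, and the modes of the pure colors in order of first appearance. There are at most $m^\chi n^{O(\Delta)}$ records. We show that a record determines the shape.

Suppose $\ell_1,\dots,\ell_{t-1}$ have been recovered. Then we know how much of each projection has been used, and which step made each visit. If step $t$ is impure, its mode is recorded. Otherwise let each projection vote according to its next color vertex, if it has one. It votes ``new'' if it has not visited this vertex, and otherwise votes for the mode of the step that first visited it. The $m-1$ projections that see $t$ all vote ``new'' if $i_t$ is appearing for the first time, and all vote $\ell_t$ if it is not. Since $m-1>m/2$, the majority and the record determine $\ell_t$.

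The modes and projections determine all coincidences between coordinates. By \eqref{eq:common} they also determine all coincidences between colors. This proves (ii).
\end{proof}

\subsection{Moment Estimates}
Put $R=\max(\sqrt\alpha,1/(2L))$. Then $R/|\lambda|\le e^{-1/(3L)}$ for $\lambda\in\Lambda$.

\begin{lemma}\label{lem:moments}
With high probability,
\begin{equation}\label{eq:powers}
\|\B(\lambda)^k\|\lesssim R^k\qquad\text{for all }\lambda\in\Lambda,\ 0\le k\le L^2 .
\end{equation}
If $\alpha\ge\varepsilon$, then for $\lambda,\lambda'\in\Lambda$ and $0\le j,k\le L^2$,
\begin{equation}\label{eq:orth}
\bE\big|N^{-m}\tr\big(\mat W_j(\lambda)^H\mat W_k(\lambda')\big)-1_{j=k}\alpha^k\big|^2\lesssim\alpha^{j+k}/N .
\end{equation}
\end{lemma}

\begin{proof}
The traces we need expand as sums over walks of length $n\le L^4$. The weight of a walk is the product over $t$ of term $\ell_t$ of $\mat H_{i_t}(x_{t-1},x_t)$ in \eqref{eq:H}. On segments coming from an adjoint, we use the conjugate of that term of $\mat H_{i_t}(x_t,x_{t-1})$. By \eqref{eq:sign}, only even walks have nonzero expected weight.

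The explicit powers of $N$ in a weight multiply to $N^{-\sum n_\ell}$. A shape with $\chi$ colors has $\sum_\ell|\Gamma_\ell|-(m-1)\chi-d_0$ coordinate vertices. Its number of walks, multiplied by this prefactor, is therefore at most
\begin{equation}\label{eq:labels}
r^\chi N^{\sum|\Gamma_\ell|-(m-1)\chi-d_0-\sum n_\ell}=(\alpha/m)^\chi N^{m-d}.
\end{equation}
The remaining expectation factors over colors. In a step of a regular color, $v_{\ell i}(x)$ and $v_{\ell i}(y)$ are independent, so $v_{\ell i}(x)q(v_{\ell i}(y))$ has second moment one. By Cauchy--Schwarz, a regular color contributes at most one in absolute value. By H\"older's inequality and sub-Gaussianity, the other $O(\Delta)$ steps contribute at most $(Ln)^{O(\Delta)}$. Finally, $0\le n-2\chi\le O(\Delta)$ gives $\alpha^\chi\le R^nL^{O(\Delta)}$. Proposition \ref{prop:count} now yields
\begin{equation}\label{eq:sum}
\sum_{\text{even walks of defect }d}|\bE(\text{weight})|\le N^{m-d}R^nL^{C(d+p)} .
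\end{equation}

Split $\B^k$ into four blocks according to the index sets $\{0\}$ and $[r]$, and let $\mat F$ be one of them. By \eqref{eq:Bk}, $\tr(\mat F^H\mat F)^L$ is a sum over a subset of the walks with $2L$ segments of length $k$. Summing \eqref{eq:sum} over $d$ gives
\[
\bE\|\mat F\|^{2L}\le2N^m(L^CR^k)^{2L}.
\]
By Markov's inequality, with high probability \eqref{eq:powers} holds on any fixed set of $N^{O(1)}$ values of $\lambda$. The map $\lambda\mapsto\B(\lambda)$ is $N^{O(1)}$-Lipschitz on $\Lambda$. If $\|\B^k\|\le KR^k$ for $0\le k\le L^2$ and $\|\B'-\B\|\le R/(KL^2)$, expanding the power gives $\|\B'^k\|\le eKR^k$ for the same $k$. A net of polynomial size therefore proves \eqref{eq:powers}.

For \eqref{eq:orth} we have $R=\sqrt\alpha$, and we may assume $j+k>0$. Let $w_x$ be the diagonal entries of $\mat W_j(\lambda)^H\mat W_k(\lambda')$, and let $a=1_{j=k}\alpha^k$. By Jensen's inequality it suffices to prove
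\begin{equation}\label{eq:two}
N^{-m}\sum_x\bE w_x=a+\tO(R^{j+k}/N),\qquad
N^{-m}\sum_x\bE|w_x|^2=a^2+\tO(R^{2j+2k}/N).
\end{equation}
By \eqref{eq:sum}, walks with $d\ge1$ fit into the error terms. If $d=0$, all colors are pure and each $\Gamma_\ell$ is a tree with all multiplicities two.

In the first sum, Proposition \ref{prop:count}(iii) forces every color to occur once in each segment. Thus $j=k$. Each segment projects to a path without reversals, and paths in a tree are unique. By \eqref{eq:common}, the second segment retraces the first. So the walk goes out with new colors and new values of the changing coordinates, and returns the same way. There are $m^k$ such shapes. For each of them \eqref{eq:labels} is exact up to a factor $1+O(k^2/N)$, and each color contributes $\bE V^2\,\bE q(V)^2=1$. This gives the first formula.

In the second sum, the walk consists of two closed halves based at $x$. Their projections are closed walks in a tree with multiplicities two. They therefore share no edge, and no vertex other than $x(\ell)$. Each half is then an even walk of defect zero, of the form just described, and the halves have no other labels in common. This gives the second formula.
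\end{proof}

\subsection{The Resolvent}
Fix a deterministic $K\lesssim1$ such that $K\ge\|\A\|+4m$ on the event of Lemma \ref{lem:basic}. Let
\[
\mathcal Z=\{z:\Real z\le\kappa-1/L,\ |z|\le K\}\cup\{z:|z|=K\}.
\]
For $z\in\mathcal Z$, let $\lambda=\lambda(z)$ be the solution with $|\lambda|\ge\rho\sqrt\alpha$ of
\begin{equation}\label{eq:z}
z=\rho(1+\alpha)+\lambda+\frac{\alpha\rho^2}{\lambda}=(\lambda+\rho)\phi,\qquad \phi:=1+\frac{\alpha\rho}\lambda .
\end{equation}
We check that $\lambda\in\Lambda$. Since $|z-\lambda|\le3$, we have $|\lambda|\lesssim1$, and $|\lambda|\ge2m$ when $|z|=K$. If $\Real z\le\kappa-1/L$, then \eqref{eq:kappa} and \eqref{eq:z} give $\Real\lambda<0$ and
\[
|\lambda|+\alpha\rho^2/|\lambda|\ge\sqrt\alpha(1+\rho^2)+1/L .
\]
On $[\rho\sqrt\alpha,\infty)$ the left side increases with slope at most one, so $|\lambda|\ge\sqrt\alpha+1/L$. In both cases $|\phi-1|\le\rho<1$.

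\begin{lemma}\label{lem:res}
With high probability, for all $z\in\mathcal Z$ we have $\|(z-\A)^{-1}\|\lesssim1$ and
\begin{equation}\label{eq:res}
\mat I+\X(z-\A)^{-1}\bPi\Y^T=\phi\sum_{0\le k<L^2}\lambda^{-k}\mat W_k(\lambda)+\tO(N^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Assume Lemma \ref{lem:basic} and \eqref{eq:powers}. Then $\|(\B/\lambda)^{L^2}\|\lesssim e^{-L/3}$, so the Neumann series converges and
\begin{equation}\label{eq:neumann}
\|(\lambda-\B)^{-1}\|\lesssim1,\qquad \lambda(\lambda-\B)^{-1}=\sum_{0\le k<L^2}\lambda^{-k}\B^k+O(1/N).
\end{equation}
Define $\B_0\mat g=\mat g'$ by
\[
\mat g_i'=\mat K_i(\mat g_0-\mat g_i),\qquad \mat g_0'=\sum_{i=1}^r\mat g_i'-\alpha\rho\,\mat g_0 .
\]
The diagonal matrices $\mat K_i-\mat H_i$ have norm $\tO(N^{1-m})$. By Lemma \ref{lem:basic}(ii), their sum is $\alpha\rho\mat I+\tO(N^{-1/2})$; the rank-one terms contribute only $\tO(rN^{-m})$. Since $\sqrt r\,N^{1-m}\le1/N$, we obtain $\|\B-\B_0\|\lesssim N^{-1/2}$.

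Given $\mat w\in E$ and $\mat y\in\mathbb C^{N^m}$, put $\mat g_0=(\mat y+\X\mat w)/\phi$ and $\mat g_i=\X_i\mat w_i$. By \eqref{eq:S} and \eqref{eq:z},
\[
\bPi_i\Y_i^T(\mat g_0-\mat g_i)=(\lambda+\rho-\mat S_i)\mat w_i-\mat f_i,\qquad
\mat f=\frac{(z-\A)\mat w-\bPi\Y^T\mat y}{\phi}+\tO(N^{-1/2}\|\mat w\|).
\]
Hence $\mat K_i(\mat g_0-\mat g_i)=\lambda\mat g_i-\lambda\X_i\mat G_i\mat f_i$. It follows that
\[
(\lambda-\B_0)\mat g=\lambda\Big(\mat y+\sum_i\X_i\mat G_i\mat f_i,\ \X_1\mat G_1\mat f_1,\dots,\X_r\mat G_r\mat f_r\Big)
=\lambda(\mat y,\mat0,\dots,\mat0)+\tO(\|\mat f\|).
\]
Replacing $\B_0$ by $\B$ and using \eqref{eq:neumann}, we get
\[
\mat g=\lambda(\lambda-\B)^{-1}(\mat y,\mat0,\dots,\mat0)
+\tO\big(\|(z-\A)\mat w-\bPi\Y^T\mat y\|+N^{-1/2}(\|\mat w\|+\|\mat y\|)\big).
\]
First take $\mat y=\mat0$. Since $\|\mat g\|\ge\|\mat w\|/2$, we obtain $\|\mat w\|\lesssim\|(z-\A)\mat w\|$. Then take $\mat w=(z-\A)^{-1}\bPi\Y^T\mat y$. The zeroth block gives \eqref{eq:res}.
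\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $\mathcal C\subset\mathcal Z$ be the boundary of $\{\Real z\ge\kappa-1/L,\ |z|\le K\}$. By Lemma \ref{lem:res}, it encloses the spectrum of $\A$. The formula
\[
e^{-t\A}=\frac1{2\pi{\rm i}}\oint_{\mathcal C}e^{-tz}(z-\A)^{-1}dz
\]
gives \eqref{eq:upper}.

Now let $\alpha\ge\varepsilon$. On $\mathcal C$ we have $|e^{-Lz}|\le e^{1-\kappa L}$. Integrating \eqref{eq:res} gives
\begin{equation}\label{eq:F}
\X e^{-L\A}\bPi\Y^T=\mat F+\tO(N^{-1/2}e^{-\kappa L}),\qquad
\mat F=\frac1{2\pi{\rm i}}\oint_{\mathcal C}e^{-Lz}\phi\sum_{k<L^2}\lambda^{-k}\mat W_k(\lambda)\,dz .
\end{equation}
Write $\|\mat F\|_{\rm F}^2$ as a double integral and apply \eqref{eq:orth}. Since $|\lambda|>\sqrt\alpha$,
\begin{equation}\label{eq:Fnorm}
\bE\Big|N^{-m}\|\mat F\|_{\rm F}^2-\sum_{0\le k<L^2}\alpha^k|a_k|^2\Big|\lesssim N^{-1/2}e^{-2\kappa L},\qquad
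a_k=\frac1{2\pi{\rm i}}\oint_{\mathcal C}e^{-Lz}\phi\lambda^{-k}dz .
\end{equation}

The map \eqref{eq:z} sends $\{|\lambda|>\rho\sqrt\alpha\}$ conformally onto the complement of the interval $[\rho(1-\sqrt\alpha)^2,\rho(1+\sqrt\alpha)^2]$, which lies inside $\mathcal C$. Changing variables gives $a_k=h_{k-1}$, where
\[
h(\lambda)=e^{-Lz(\lambda)}\Big(1+\frac{\alpha\rho}\lambda\Big)\Big(1-\frac{\alpha\rho^2}{\lambda^2}\Big)=\sum_{j\in\mathbb Z}h_j\lambda^j .
\]
We apply Parseval's identity on three circles.
\begin{itemize}
\item On $|\lambda|=\sqrt\alpha$, the two rational factors are bounded away from zero, and $\Real z\le\kappa+C/L$ on an arc of length $1/L$ about $-\sqrt\alpha$. Hence $\sum_j\alpha^j|h_j|^2\ge cL^{-1}e^{-2\kappa L}$.
\item On $|\lambda|=\rho\sqrt\alpha$, we have $\Real z\ge\kappa+\sqrt\alpha(1-\rho)^2$. Hence $\sum_{j<0}\alpha^j|h_j|^2\le\sum_j(\rho^2\alpha)^j|h_j|^2\le Ce^{-2\kappa L-cL}$.
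\item On $|\lambda|=2\sqrt\alpha$, we have $|h|\le e^{CL}$. Hence $\sum_{j\ge L^2-1}\alpha^j|h_j|^2\le4^{1-L^2}e^{2CL}$.
\end{itemize}
Together these give $\sum_{0\le k<L^2}\alpha^k|a_k|^2\ge cL^{-1}e^{-2\kappa L}$. By \eqref{eq:Fnorm}, Markov's inequality and \eqref{eq:F}, with high probability
\[
\|\X e^{-L\A}\bPi\Y^T\|_{\rm F}\gtrsim N^{m/2}e^{-\kappa L}.
\]
For $0\le t\le L$, the left side is at most $\|\X e^{-t\A}\bPi\|_{\rm F}\,\|e^{-(L-t)\A}\|\,\|\Y\|$. Now \eqref{eq:upper} gives \eqref{eq:lower}.
\end{proof}

\end{document}
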